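# An Anchored Inexact Proximal Alternating Directions Method for Structured Variational Inequalities with Unbounded or Vanishing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal alternating directions method of Peng and Wu converges when its penalty parameters $\beta_k$ and proximal parameters $r_k$ stay bounded away from $0$ and $\infty$. We keep its two subproblems up to constant shifts, enlarge its relative error tolerance, and replace its correction by an anchored one. Put $\tau_k=(r_k+\beta_k+1/\beta_k)^{-1}$ and $S_N=\sum_{k<N}\tau_k$. For solvable maximal monotone problems in Hilbert spaces and arbitrary positive parameters, the KKT residual of the $N$th iterate is $O(1/S_N)$. If $\inf r_k>0$ and $S_N\to\infty$, the iterates converge strongly to the solution nearest the starting point.

We prove matching lower bounds for all deterministic methods built on these subproblems, provided that $r_k=O(\beta_k+1/\beta_k)$ or $\inf\beta_k>0$. No such method has a better dimension-free rate once $S_N\ge1$, and none converges on all problems in $\ell^2$ if $S_N$ is bounded. Thus, for constant $r_k>0$, convergence in Hilbert spaces can be guaranteed exactly when $\sum\beta_k/(1+\beta_k^2)=\infty$. We also find the exact condition for every pair of sequences with $\inf r_k>0$.

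*Keywords:* structured variational inequalities; alternating directions method; relative error; variable penalty; anchoring; lower bounds

## 1 Introduction

Our starting point is the separable convex program

$$\min\{\theta_1(x)+\theta_2(y):\ Ax-y=0,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1}$$

Here $\mathcal X,\mathcal Y$ are nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1,\mathcal H_2$, and $A$ is bounded and linear. A familiar instance is $\ell_1$-regularized least squares.

Replacing the gradients in the optimality conditions of (1) by monotone maps $f,g$ gives a structured variational inequality. With $F=f+N_{\mathcal X}$ and $G=g+N_{\mathcal Y}$, where $N$ denotes the normal cone, it reads

$$\text{find } w=(x,y,\lambda)\text{ with }\quad 0\in Q(w):=\begin{pmatrix}Fx-A^*\lambda\\ Gy+\lambda\\ Ax-y\end{pmatrix}. \tag{2}$$

We use only the following properties.

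**Assumption A.** The operators $F$ and $G$ are maximal monotone. This holds, for example, if $f,g$ are monotone and continuous.

**Assumption B.** The set $\mathcal W^*$ of solutions of (2) is nonempty.

The operator $Q$ is then maximal monotone. Hence $\mathcal W^*$ is closed and convex, and the graph of $Q$ is sequentially closed in the weak–strong topology [1]. We call $\operatorname{dist}(0,Q(w))$ the KKT residual, and write $D=\operatorname{dist}(w^0,\mathcal W^*)$ for a starting point $w^0$.

Building on He, Liao and Qian [2], Peng and Wu [3] introduced the inexact proximal alternating directions method (In-PADM). It solves an $x$-subproblem with penalty $\beta_k$ and proximal parameter $r_k$, then a $y$-subproblem with no proximal term, and then makes a projection-type correction. Their Theorem 4.1 gives convergence in finite dimension when the subproblem errors satisfy

$$\|\xi_x^k\|\le\nu r_k\|x^k-\hat x^k\|,\qquad \|\xi_y^k\|\le\tfrac{\nu}{2\sqrt2}\beta_k\|y^k-\hat y^k\|,\qquad 0<\nu<1. \tag{3}$$

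The statement asks that the parameters be bounded above. The proof also uses positive lower bounds, and Example 4.1 below shows that the one on $\beta_k$ cannot simply be dropped.

Comparable restrictions appear elsewhere. The variable-penalty methods of [4, 5, 6] require summable changes of the penalty. Projective splitting [7] allows free variation within a compact subinterval of $(0,\infty)$, and inexact warped resolvent methods [8] are guaranteed to converge for uniformly strongly monotone and Lipschitz kernels. For a fixed penalty, known pointwise rates include $O(k^{-1/2})$ with relative errors [9], $O(k^{-1}\log k)$ by regularization [10], and $O(k^{-1})$ by Halpern acceleration with exact solves [11]. Special vanishing schedules have also been studied, as in Passty's ergodic method [12].

This paper determines which parameter sequences permit convergence. Set

$$\tau_k=\frac1{r_k+\beta_k+1/\beta_k},\qquad S_N=\sum_{k<N}\tau_k. \tag{4}$$

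Our results are as follows.

1. We give a single-loop method whose $N$th iterate has KKT residual at most $32D/((1-\nu)S_N)$, for arbitrary positive parameters. It converges strongly if $S_N\to\infty$ and $r_k$ is not too small; $\inf r_k>0$ suffices. The constant $1/(2\sqrt2)$ in (3) is raised to $3/4$ (Theorem 4.1).
2. For each prescribed pair of sequences we prove a lower bound valid for all deterministic methods that use these subproblems (Theorem 5.1). If $r_k=O(\beta_k+1/\beta_k)$ or $\inf\beta_k>0$, it matches the order of the rate once $S_N\ge1$, and shows that $S_N\to\infty$ is necessary in $\ell^2$.
3. For all sequences with $\inf r_k>0$, we give a necessary and sufficient condition for the existence of a method that converges on every problem satisfying Assumptions A and B (Theorem 5.2).

We also weaken the hypotheses for the original In-PADM (Theorem 4.2).

Several ideas come from earlier work. Anchoring goes back to Halpern [13] and was used for acceleration in [14, 15]. The closest method is the anchored extra-proximal framework of Jiang and Yoon [16], which allows variable steps and relative errors for a single inclusion. If the weight $\kappa_k$ below is set to zero, our scheme is an instance of that framework, and the residual bound follows from their Theorem 3.3 and our Lemma 3.1. A positive weight is what yields strong convergence. Boţ and Chenchene [17] strengthen the anchor for the same purpose, for Lipschitz equations with a constant step.

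Our lower bound uses a resisting oracle, as Park and Ryu [18] do for a fixed parameter. The condition $\sum\beta_k/(1+\beta_k^2)=\infty$ is the non-Blaschke condition, known as a sufficient condition for the ADI iteration for Riccati equations [19]. We know of no earlier exact parameter condition, or sequence-by-sequence lower bound, that covers all such splitting methods for (2).

Section 2 describes the method, Section 3 proves its descent properties, and Section 4 proves convergence. Section 5 contains the lower bounds and the exact condition. Section 6 discusses implementation, and Section 7 concludes.

## 2 The proposed method

Fix $\nu\in(0,1)$. We first describe one prediction.

**Prediction.** The data are a center $\bar w=(\bar x,\bar y,\bar\lambda)$, a shift $v=(v_x,v_y,v_\lambda)$, and parameters $r\ge0$, $\beta>0$.

1). Find $\hat x$ and $\xi_x$ with

$$0\in F\hat x-v_x-A^*[\bar\lambda-\beta(A\hat x-\bar y-v_\lambda)]+r(\hat x-\bar x)+\xi_x. \tag{5}$$

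2). Find $\hat y$ and $\xi_y$ with

$$0\in G\hat y-v_y+[\bar\lambda-\beta(A\hat x-\hat y-v_\lambda)]+\xi_y. \tag{6}$$

3). Set

$$\hat\lambda=\bar\lambda-\beta(A\hat x-\bar y-v_\lambda),\qquad d=\begin{pmatrix}r(\bar x-\hat x)-\xi_x\\ \beta(\bar y-\hat y)-\xi_y\\ A\hat x-\hat y-v_\lambda\end{pmatrix}. \tag{7}$$

The errors are arbitrary, subject to

$$\|\xi_x\|\le\nu r\|\bar x-\hat x\|,\qquad \|\xi_y\|\le\tfrac34\nu\beta\|\bar y-\hat y\|. \tag{8}$$

For $v=0$, (5) and (6) are the subproblems of [3]. By Minty's theorem they have exact solutions when $r>0$. When $r=0$, we assume that (5) is solvable.

**The anchored In-PADM.** Choose $w^0$ and set $u^0=0$, $t_0=0$, $\kappa_0=1/2$. For $k=0,1,\dots$:

1). Choose $r_k\ge0$ and $\beta_k>0$, possibly using earlier iterates, and set

$$h_k=\frac{(1-\nu)\tau_k}{16},\qquad t_{k+1}=t_k+h_k,\qquad \eta_k=\frac{h_k}{t_{k+1}},$$

$$\kappa_{k+1}=\min\Big\{\kappa_k,\ 4t_{k+1}^2\min\{1,r_k/\tau_k\}\Big\},\qquad b_k=\frac{\eta_k}{1-\kappa_{k+1}(1-\eta_k)^2}. \tag{9}$$

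2). With $z^k=w^k-w^0+t_ku^k$, set

$$\bar w^k=w^k-b_kz^k,\qquad v^k=(1-\eta_k)\Big(u^k-\frac{\kappa_{k+1}b_k}{t_{k+1}}z^k\Big). \tag{10}$$

3). Make a prediction with data $\bar w^k,v^k,r_k,\beta_k$, obtaining $\hat w^k=(\hat x^k,\hat y^k,\hat\lambda^k)$ and $d^k$. Set

$$w^{k+1}=\hat w^k,\qquad u^{k+1}=v^k+d^k. \tag{11}$$

Each iteration solves each subproblem once. The analysis uses the two quantities

$$\varphi_k=\langle\bar w^k-\hat w^k,d^k\rangle,\qquad V_k=\|z^k\|^2-(1-\kappa_k)\|w^k-w^0\|^2. \tag{12}$$

## 3 The descent properties of the potential $V_k$

We omit the index $k$ in the first lemma, which holds for any center and shift.

**Lemma 3.1** Every prediction satisfies $v+d\in Q(\hat w)$ and

$$\varphi\ge2h\|d\|^2,\qquad \varphi\ge8h\min\{1,r/\tau\}\,\|\bar w-\hat w\|^2. \tag{13}$$

**Proof:** Put $p=\bar x-\hat x$, $q=\bar y-\hat y$ and $s=\bar\lambda-\hat\lambda$. The brackets in (5) and (6) equal $\hat\lambda$ and $\hat\lambda-\beta q$, respectively. This gives the inclusion.

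The last component of $d$ is $q+s/\beta$. By (8),

$$\varphi\ge(1-\nu)r\|p\|^2+(1-\tfrac34\nu)\beta\|q\|^2-\|q\|\|s\|+\tfrac1\beta\|s\|^2.$$

Two applications of Young's inequality give

$$\|q\|\|s\|\le\nu\big(\tfrac\beta4\|q\|^2+\tfrac1\beta\|s\|^2\big)+(1-\nu)\big(\tfrac\beta2\|q\|^2+\tfrac1{2\beta}\|s\|^2\big).$$

Hence $\varphi\ge\frac{1-\nu}2\mathcal N$, where $\mathcal N=r\|p\|^2+\beta\|q\|^2+\|s\|^2/\beta$. Also,

$$\|d\|^2\le4r^2\|p\|^2+(4\beta^2+2)\|q\|^2+\tfrac2{\beta^2}\|s\|^2\le4\mathcal N/\tau.$$

Since $\tau\le\min\{\beta,1/\beta\}$, we have $\mathcal N\ge\min\{r,\tau\}\|\bar w-\hat w\|^2$. Both inequalities in (13) follow. ∎

In particular, $u^k\in Q(w^k)$ for all $k\ge1$.

**Lemma 3.2** For every $k\ge0$,

$$V_{k+1}\le V_k-\kappa_{k+1}\eta_k\|z^k\|^2. \tag{14}$$

**Proof:** Write $\kappa=\kappa_{k+1}$, $\omega=1-\kappa$ and $t=t_{k+1}$, and omit the index $k$ from $h,\eta,b,z,d,\varphi$. Put

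$$\Delta_w=w^{k+1}-w^k,\qquad \Delta_u=tu^{k+1}-t_ku^k.$$

Then $z^{k+1}=z+\Delta_u+\Delta_w$. Since $t_k=(1-\eta)t$,

$$\Delta_u=\eta tu^{k+1}+(1-\eta)t(u^{k+1}-u^k).$$

Monotonicity of $Q$ for $k\ge1$, and $\eta=1$ for $k=0$, therefore give

$$t\langle u^{k+1},\Delta_w\rangle\le\eta^{-1}\langle\Delta_u,\Delta_w\rangle. \tag{15}$$

Next, $w^{k+1}-w^0=z^{k+1}-tu^{k+1}$, so

$$\|w^{k+1}-w^0\|^2-\|w^k-w^0\|^2=2\langle z^{k+1}-tu^{k+1},\Delta_w\rangle-\|\Delta_w\|^2.$$

Using this identity, (15) and $\kappa\le\kappa_k$, we obtain

$$\begin{aligned}V_{k+1}-V_k&\le\|z^{k+1}-\omega\Delta_w\|^2-\|z\|^2+\omega\kappa\|\Delta_w\|^2+\tfrac{2\omega}\eta\langle\Delta_u,\Delta_w\rangle\\ &=2\langle z,\Delta_u+\kappa\Delta_w\rangle+\Psi(\Delta_u,\Delta_w),\end{aligned} \tag{16}$$

where

$$\Psi(\Delta_u,\Delta_w)=\|\Delta_u\|^2+\kappa\|\Delta_w\|^2+2(\kappa+\omega/\eta)\langle\Delta_u,\Delta_w\rangle.$$

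Consider the pair

$$\bar\Delta_u=-\kappa(1-\eta)bz,\qquad \bar\Delta_w=-bz.$$

The definition of $b$ says that $b\,(\kappa(2-\eta)+\omega/\eta)=1$. Consequently,

$$z+\bar\Delta_u+(\kappa+\omega/\eta)\bar\Delta_w=0,\qquad \kappa z+\kappa\bar\Delta_w+(\kappa+\omega/\eta)\bar\Delta_u=0.$$

Thus this pair is a stationary point of the quadratic function in (16). The value there is

$$\langle z,\bar\Delta_u+\kappa\bar\Delta_w\rangle=-\kappa(2-\eta)b\|z\|^2\le-\kappa\eta\|z\|^2.$$

By (10) and (11), $\Delta_u-\bar\Delta_u=td$ and $\Delta_w-\bar\Delta_w=\hat w^k-\bar w^k$. Expanding about the stationary point gives

$$V_{k+1}-V_k\le-\kappa\eta\|z\|^2+\Psi(td,\hat w^k-\bar w^k).$$

Since $\varphi\ge0$, $2\omega\ge1$ and $t/\eta=t^2/h$,

$$\Psi(td,\hat w^k-\bar w^k)\le t^2\|d\|^2+\kappa\|\bar w^k-\hat w^k\|^2-t^2\varphi/h.$$

By (9) and (13), each of the first two terms is at most $t^2\varphi/(2h)$. This proves (14). ∎

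**Lemma 3.3** Let $w^*\in\mathcal W^*$ and $\omega_k=1-\kappa_k$. For $k\ge1$,

$$V_k+\omega_k\|w^*-w^0\|^2\ge\omega_k\kappa_k\|w^k-w^*\|^2. \tag{17}$$

**Proof:** Put $e=w^k-w^*$. From $w^k-w^0=z^k-t_ku^k$ we get

$$\|w^*-w^0\|^2-\|w^k-w^0\|^2=\|e\|^2-2\langle z^k,e\rangle+2t_k\langle u^k,e\rangle.$$

The left side of (17) is therefore

$$\|z^k-\omega_ke\|^2+\omega_k\kappa_k\|e\|^2+2\omega_kt_k\langle u^k,e\rangle.$$

The last term is nonnegative by monotonicity. ∎

## 4 Convergence of the proposed method

**Theorem 4.1** Suppose that Assumptions A and B hold. Let $\{w^k\}$ be generated by the anchored In-PADM, with errors satisfying (8).

(a) For arbitrary parameters and every $N\ge1$,

$$\operatorname{dist}(0,Q(w^N))\le\|u^N\|\le\frac{32D}{(1-\nu)S_N}. \tag{18}$$

(b) If

$$\sum_k\tau_k=\infty\qquad\text{and}\qquad \inf_k\frac{r_kS_{k+1}^2}{\tau_k}>0, \tag{19}$$

then $w^k$ converges strongly to the projection of $w^0$ onto $\mathcal W^*$.

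**Proof:** Let $w^*$ be that projection. Since $V_0=0$, Lemma 3.2 gives $V_N\le0$. By monotonicity,

$$0\ge\|z^N\|^2-\|w^N-w^0\|^2=t_N^2\|u^N\|^2+2t_N\langle u^N,w^N-w^0\rangle\ge t_N^2\|u^N\|^2-2t_N\|u^N\|D.$$

Thus $\|u^N\|\le2D/t_N$. As $t_N=(1-\nu)S_N/16$, this proves (a).

Now assume (19). By (9), $\kappa_k$ decreases to a limit $\kappa_\infty>0$. Lemma 3.3 shows that $\{w^k\}$ is bounded and that $V_k\ge-D^2$. Hence $V_k$ decreases to a finite limit $V_\infty$, and (14) gives

$$\sum_k\eta_k\|z^k\|^2<\infty.$$

Because $t_k\to\infty$ and $\sum_{k=m}^{n-1}\eta_k\ge1-t_m/t_n$, the series $\sum\eta_k$ diverges. Therefore $z^{k_j}\to0$ along some subsequence.

By (a), $u^k\to0$. Every weak cluster point of $\{w^k\}$ thus lies in $\mathcal W^*$, and weak lower semicontinuity of the norm gives

$$\liminf_k\|w^k-w^0\|\ge D.$$

Passing to the limit in the definition of $V_{k_j}$ yields $V_\infty\le-(1-\kappa_\infty)D^2$. The left side of (17) therefore has a nonpositive limit along the whole sequence. Since $\omega_k\kappa_k\ge\kappa_\infty/2$, we conclude that $\|w^k-w^*\|\to0$. ∎

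**Remark:** The second condition in (19) holds if $\inf r_k>0$, because $\tau_k\le1/2$. It also lets the proximal term vanish: $\beta_k=1$ and $r_k=(k+1)^{-2}$ satisfy (19). No bound on $\beta_{k+1}/\beta_k$ is needed.

Lemma 3.1 also improves the theorem for the original method. That method takes $\bar w^k=w^k$ and $v^k=0$, and then our $d^k$ and $\varphi_k$ coincide with $d_1$ and $\varphi$ of [3]. Its first correction is

$$w^{k+1}=w^k-\alpha_kd^k,\qquad \alpha_k=\gamma\varphi_k/\|d^k\|^2,\qquad 0<\gamma<2.$$

Its second correction is a projected variant with the same $\alpha_k$. If $d^k=0$, the method stops at the solution $\hat w^k$.

**Theorem 4.2** In finite dimension, under Assumptions A and B, the original In-PADM with either correction converges to a solution if (8) holds and

$$\sum_k\tau_k\min\{r_k,\tau_k\}=\infty.$$

**Proof:** For every $w^*\in\mathcal W^*$,

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\gamma(2-\gamma)\varphi_k^2/\|d^k\|^2. \tag{20}$$

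For the first correction this follows from $\langle w^k-w^*,d^k\rangle\ge\varphi_k$. For the second it is [3, Lemma 4.2], whose proof needs $\alpha_k\ge0$ but not the bounds (3). By (13) and (20),

$$\sum_k\tau_k\min\{r_k,\tau_k\}\big(\|d^k\|^2+\|w^k-\hat w^k\|^2\big)<\infty.$$

Along a subsequence, therefore, $d^k\to0$, $w^k-\hat w^k\to0$, and the bounded sequence $w^k$ converges. The limit is a solution because $d^k\in Q(\hat w^k)$. By (20), the whole sequence converges to it. ∎

The original corrections do not reach the range (19). The next example adapts the rotation example for the proximal point method in [20].

**Example 4.1** Take $\mathcal H_1=\mathbb R$, $\mathcal H_2=\mathbb C\cong\mathbb R^2$, $A=0$, $Fx=x$ and $Gy=iy$. The only solution is $0$. With exact solves, $\hat y^k=-\lambda^k/(\beta_k+i)$. For any real step size $\alpha_k$, both corrections give

$$\lambda^{k+1}=\frac{\beta_k-\alpha_k+i}{\beta_k+i}\lambda^k,\qquad |\lambda^{k+1}|^2\ge\frac{|\lambda^k|^2}{1+\beta_k^2}.$$

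So In-PADM fails whenever $\lambda^0\ne0$ and $\sum\beta_k^2<\infty$. The choice $r_k=1$, $\beta_k=1/(k+1)$ is of this kind, and it satisfies (19).

## 5 The exact condition on the parameters

Fix sequences $r_k\ge0$ and $\beta_k>0$. In this section a *method* is any deterministic procedure of the following kind. It knows the spaces, $A$, $w^0$ and both sequences. At iteration $k$ it chooses a vector $c$ and receives

$$(F+r_kI+\beta_kA^*A)^{-1}c.$$

It then chooses a vector $c'$, receives $(G+\beta_kI)^{-1}c'$, and outputs a point $w^{k+1}$. Every choice may depend arbitrarily on all earlier answers, but there is no other access to $F$ and $G$. The anchored In-PADM with exact solves is a method in this sense.

Put

$$\psi(t)=\frac t{1+t^2},\qquad T_N=\min\Big\{\sum_{k<N}\psi(r_k+\beta_k),\ \sum_{k<N}\psi(\beta_k)\Big\}. \tag{21}$$

We work in $\mathbb C^n$ or complex $\ell^2$, regarded as real Hilbert spaces. The complex inner product $(\cdot|\cdot)$ is linear in its first argument, and spans are complex. Fix a unit vector $e$.

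**Lemma 5.1** Let $a_1,a_2,\dots\in(-1,1)$, and let vectors $c_1,c_2,\dots$ be presented one at a time (at most $(n-1)/2$ of them in $\mathbb C^n$). After seeing $c_j$, one can choose vectors $s_j,n_j,\sigma_j$ and a scalar $\chi_j$ with the following properties.

(a) Each of the families $s_1,s_2,\dots$ and $e,n_1,n_2,\dots$ is orthonormal. Moreover, $(s_j|n_j)=a_j$, and $(s_l|n_j)=0$ for $l<j$.

(b) The vector $\sigma_j$ lies in $\operatorname{span}\{s_1,\dots,s_j\}$. For every complex-linear $R$ with $Rs_l=n_l$ for $l\le j$, it satisfies $\sigma_j-a_jR\sigma_j=c_j$.

(c) The vector $\zeta_j=e+\sum_{l\le j}\chi_ln_l$ satisfies $(\zeta_j|s_l)=i\chi_l$ for $l\le j$, and

$$|\chi_j|^2\le\frac{1-a_j^2}{1+a_j^2}.$$

**Proof:** We proceed by induction, starting from $\zeta_0=e$. At step $j$, write $a=a_j$ and let

$$Z=\operatorname{span}\{e,c_1,\dots,c_j,n_1,\dots,n_{j-1}\}.$$

This space has dimension at most $2j$ and, by the construction below, contains $s_1,\dots,s_{j-1}$. Let $P$ be the orthogonal projection onto their span, and let $U=\sum_{l<j}(\cdot|s_l)n_l$. By (c), $\|P\zeta_{j-1}\|^2=\|\zeta_{j-1}\|^2-1$, so

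$$\|(I-P)\zeta_{j-1}\|=1. \tag{22}$$

Since $\|U\|\le1$ and the range of $U$ lies in $Z$, the vector $\sigma=(I-aU)^{-1}c_j$ exists and lies in $Z$. Write $(I-P)\sigma=\theta m$, where $\theta\ge0$ and $m\in Z$ is a unit vector with $Pm=0$. If $\theta=0$, take $m=(I-P)\zeta_{j-1}$. Choose a unit vector $n_j\perp Z$ and set

$$s_j=\sqrt{1-a^2}\,m+an_j,\qquad \sigma_j=P\sigma+\frac{\theta s_j}{\sqrt{1-a^2}},\qquad \chi_j=\frac{\sqrt{1-a^2}\,(\zeta_{j-1}|m)}{i-a}.$$

Property (a) is immediate. For (b), we have $R\sigma_j=U\sigma+\theta n_j/\sqrt{1-a^2}$, and hence

$$\sigma_j-aR\sigma_j=P\sigma+\theta m-aU\sigma=c_j.$$

For (c), the identities with $l<j$ persist because $n_j\perp s_l$, while

$$(\zeta_j|s_j)=\sqrt{1-a^2}\,(\zeta_{j-1}|m)+a\chi_j=i\chi_j.$$

Finally, $|(\zeta_{j-1}|m)|\le1$ by (22), which gives the bound on $\chi_j$. ∎

**Theorem 5.1** Let $A=I$ and $w^0=0$.

(a) For every $N\ge1$ and every method on $\mathcal H_1=\mathcal H_2=\mathbb R^{4N+6}$, there are affine monotone maps $F,G$ such that (2) is solvable, $D>0$, and

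$$\|Q(w^N)\|\ge\frac{D}{10(1+T_N)}. \tag{23}$$

(b) Suppose that $\sum\psi(r_k+\beta_k)<\infty$ or $\sum\psi(\beta_k)<\infty$. For every method on $\mathcal H_1=\mathcal H_2=\ell^2$, there is a problem satisfying Assumptions A and B on which $w^k$ does not converge, even weakly, to a solution.

**Proof:** *The problems.* For a complex-linear $R$ with $\|R\|\le1$, let $M_R$ be the operator whose graph consists of all pairs $(s+Rs,\ s-Rs)$. It is monotone, since

$$\langle s+Rs,s-Rs\rangle=\|s\|^2-\|Rs\|^2\ge0.$$

It is maximal because $I+M_R$ is onto. For $\gamma>0$,

$$(M_R+\gamma I)^{-1}c=s+Rs,\quad\text{where}\quad s-aRs=\frac c{1+\gamma},\quad a=\frac{1-\gamma}{1+\gamma}. \tag{24}$$

Note that $(1-a^2)/(1+a^2)=2\psi(\gamma)$.

The map $Lx=ix-(1+i)e$ is maximal monotone, and

$$(s-Rs)+L(s+Rs)=(1+i)(s+iRs-e). \tag{25}$$

We take either $(F,G)=(M_R,L)$ with $\gamma_k=r_k+\beta_k$, or $(F,G)=(L,M_R)$ with $\gamma_k=\beta_k$. In (a) we use the choice that attains $T_N$. In (b) we use one with $\sum\psi(\gamma_k)<\infty$. By (25), the solutions of (2) are exactly the points

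$$w=(s+Rs,\ s+Rs,\ \pm(s-Rs))\qquad\text{with}\qquad s+iRs=e. \tag{26}$$

The sign is $+$ for the first choice and $-$ for the second. In particular, $w$ determines $s$.

*The answers.* Answer the queries to $L$ truthfully. Answer the queries to $M_R$ by (24), using the vectors $\sigma_j$ of Lemma 5.1. These answers are correct for every $R$ with $Rs_l=n_l$ for all $l$.

In (b), continue forever. In (a), stop after $N$ iterations. Let $p$ be the $x$-component of $w^N$ if $F=M_R$, and its $y$-component otherwise. Then make one extra query, with $\gamma=1$ and $c=p-Lp$. These $N+1$ queries fit in $\mathbb C^{2N+3}$.

Let $P$ be the projection onto the closed span of all the $s_l$, and put

$$U=\sum_l(\cdot|s_l)n_l,\qquad \zeta=e+\sum_l\chi_ln_l,\qquad m=(I-P)\zeta.$$

By Lemma 5.1(c), $\sum|\chi_l|^2<\infty$ and $(\zeta|s_l)=i\chi_l$ for every $l$. It follows that

$$\|m\|=1,\qquad U\zeta=i(\zeta-e),\qquad (Ps|\zeta)=-i(Us|\zeta)\quad\text{for all }s.$$

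Consequently,

$$\zeta+iU\zeta=e,\qquad (e|\zeta)=(\zeta|m)=1,\qquad (s+iUs|\zeta)=(s|m)\quad\text{for all }s. \tag{27}$$

*Proof of (a).* Take $R=U$. If $Us=-s$, then $\|Ps\|=\|Us\|=\|s\|$. Hence $s=\sum\mu_ls_l$ and $\sum\mu_l(s_l+n_l)=0$. If $j$ were the largest index with $\mu_j\ne0$, the inner product with $n_j$ would give $\mu_j(1+a_j)=0$, which is impossible. Thus $I+U$ is invertible, and

$$M:=M_U=(I-U)(I+U)^{-1}$$

is a monotone matrix.

By (26) and (27), $s=\zeta$ gives a solution. The origin is not a solution, so

$$0<D^2\le2\|\zeta+U\zeta\|^2+\|\zeta-U\zeta\|^2\le8\|\zeta\|^2.$$

Lemma 5.1(c), including the extra query, gives $\|\zeta\|^2\le2(1+T_N)$.

Let $p^+=(I+M)^{-1}(p-Lp)$ be the answer to the extra query. Then $p^+=\sigma+U\sigma$ for some $\sigma\perp m$. Direct calculation gives

$$(I+M)(p-p^+)=Mp+Lp,\qquad Mp^++Lp^+=(1-i)(p-p^+).$$

By (27), $(\sigma+iU\sigma-e|\zeta)=-1$. Monotonicity of $M$ and (25) now yield

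$$\|Mp+Lp\|\ge\|p-p^+\|=\|\sigma+iU\sigma-e\|\ge1/\|\zeta\|.$$

If $Q(w^N)=(q_1,q_2,q_3)$, then $Mp+Lp=q_1+q_2\pm iq_3$. Therefore

$$\|Q(w^N)\|\ge\frac1{\sqrt3\,\|\zeta\|}\ge\frac D{\sqrt{24}\,\|\zeta\|^2}\ge\frac D{10(1+T_N)}.$$

*Proof of (b).* Consider

$$R_0=U,\qquad R_1=U+\tfrac i2(\cdot|m)e.$$

Both have norm at most one and map $s_l$ to $n_l$, because $m\perp s_l$ and $e\perp n_l$ for all $l$. The method therefore produces the same sequence on the two problems.

By (27), $s+iR_0s=e$ has the solution $\zeta$, and $s+iR_1s=e$ has the solution $2\zeta$. Take inner products of these equations with $\zeta$. Every solution of the first satisfies $(s|m)=1$, and every solution of the second satisfies $(s|m)=2$.

By (26), the two problems have nonempty, disjoint solution sets. The common sequence cannot converge weakly to a point of both. ∎

We can now state the exact condition.

**Theorem 5.2** Suppose that $\inf r_k>0$.

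(a) There is a method that converges to a solution on every problem satisfying Assumptions A and B if and only if

$$\sum_k\psi(r_k+\beta_k)=\infty\qquad\text{and}\qquad\sum_k\psi(\beta_k)=\infty. \tag{28}$$

(b) Suppose also that

$$\sup_k\frac{r_k}{\beta_k+1/\beta_k}<\infty\qquad\text{or}\qquad\inf_k\beta_k>0. \tag{29}$$

Then (28) is equivalent to $\sum\tau_k=\infty$, and under it the anchored In-PADM converges strongly for all errors satisfying (8). Moreover, whenever $S_N\ge1$, the bound (18) is optimal among dimension-free bounds, up to a factor depending only on $\nu$ and the constant in (29).

**Proof:** (a) Necessity is Theorem 5.1(b). For sufficiency, we first show that the resolvents of $F$ and $G$ can be computed to any accuracy.

Fix $\rho>0$. Let $(B,H_k)$ be either $(F,\ r_kI+\beta_kA^*A)$ or $(G,\ \beta_kI)$. The map $Rs=(I+\rho B)^{-1}(2s)-s$ is nonexpansive, and the graph of $\rho B$ consists of the pairs $(s+Rs,s-Rs)$. Put

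$$C_k=(I+\rho H_k)^{-1}(I-\rho H_k),\qquad a_k=\|C_k\|.$$

As in (24), the query at iteration $k$ solves $s-C_kRs=c$ for any chosen $c$, and reveals both $s$ and $Rs$.

The number $1-a_k$ is at least the minimum of $\min\{\rho\mu,1/(\rho\mu)\}$ over $\mu$ in the spectrum of $H_k$. Since $\inf r_k>0$, it is at least a fixed positive multiple of $\psi(r_k+\beta_k)$ or $\psi(\beta_k)$, respectively. By (28), $\prod_{k\ge j}a_k=0$ for every $j$.

Given $\bar s$ and an estimate $\pi$ of $R\bar s$, choose $c=\bar s-C_k\pi$. Put $\delta=Rs-\pi$ and $\varepsilon=R\bar s-\pi$. Then $\|\varepsilon-\delta\|\le\|s-\bar s\|\le a_k\|\delta\|$, and so

$$\|\varepsilon-(1-a_k^2)\delta\|^2=a_k^2\|\varepsilon\|^2+(1-a_k^2)\big(\|\varepsilon-\delta\|^2-a_k^2\|\delta\|^2\big)\le a_k^2\|\varepsilon\|^2.$$

Replacing $\pi$ by $\pi+(1-a_k^2)\delta$ thus reduces the error by the factor $a_k$. Any known pair $(s_0,Rs_0)$ supplies an initial estimate with error at most $\|\bar s-s_0\|$. Hence $(I+\rho B)^{-1}$ can be evaluated to any prescribed accuracy in finitely many iterations.

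Now write $Q=B_0+K$, where $B_0=F\times G\times\{0\}$ and $K$ is bounded and skew. For $\epsilon>0$, let $\rho=\epsilon/(\epsilon^2+\|K\|^2)$. The zero $w_\epsilon$ of $Q+\epsilon(\cdot-w^0)$ is the fixed point of

$$w\mapsto(I+\rho B_0)^{-1}\big(w-\rho Kw-\rho\epsilon(w-w^0)\big).$$

This map is a contraction with factor at most $\sqrt{1-\rho\epsilon}$. So $w_\epsilon$ can also be computed to any prescribed accuracy.

Compute $w_{1/j}$ to within $1/j$ for $j=1,2,\dots$, and always output the latest result. As $\epsilon\to0$, the points $w_\epsilon$ converge strongly to the projection of $w^0$ onto $\mathcal W^*$ [1, Chapter 23]. The outputs therefore do too.

(b) If $r_k\le C(\beta_k+1/\beta_k)$, then $\psi(\beta_k)\le(1+C)\tau_k$. If $\beta_k\ge c>0$, then $\psi(r_k+\beta_k)\le(1+c^{-2})\tau_k$. In either case $T_N\le C'S_N$, where $C'$ depends only on the constant in (29).

Thus (28) implies $\sum\tau_k=\infty$. Conversely, if $\sum\tau_k=\infty$, Theorem 4.1(b) gives strong convergence, and part (a) gives (28). Finally, for $S_N\ge1$ the right side of (23) is at least $D/(10(1+C')S_N)$, which matches (18). ∎

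For example, with constant $r_k>0$ and $\beta_k=(k+1)^p$, convergence in Hilbert spaces can be guaranteed if and only if $|p|\le1$. The optimal residual order is $N^{-(1-|p|)}$ for $|p|<1$, and $1/\log N$ for $|p|=1$.

## 6 Practical implementation

The scalars in (9) require neither $\|A\|$ nor $D$. The vector $u^k$ is a computed element of $Q(w^k)$, so $\|u^k\|\le\epsilon$ is a valid stopping test.

The explicit steps of [3, Section 5] remain available. Suppose that $f,g$ are monotone and Lipschitz on the whole spaces, with constants $L_f,L_g$, and that $r>0$. Choose

$$\xi_x=f(\bar x)-f(\hat x)+\beta A^*A(\bar x-\hat x),\qquad \xi_y=g(\bar y)-g(\hat y).$$

Then (5) and (6) become the projections

$$\hat x=P_{\mathcal X}\Big\{\bar x-\tfrac1r\big(f(\bar x)-v_x-A^*[\bar\lambda-\beta(A\bar x-\bar y-v_\lambda)]\big)\Big\},$$

$$\hat y=P_{\mathcal Y}\Big\{\bar y-\tfrac1\beta\big(g(\bar y)-v_y+\hat\lambda\big)\Big\}.$$

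Condition (8) holds if $\nu r\ge L_f+\beta\|A\|^2$ and $3\nu\beta\ge4L_g$. We report no numerical experiments.

## 7 Conclusions

With an anchored correction, the inexact proximal alternating directions method does not need parameters bounded away from $0$ and $\infty$. Its last iterate has KKT residual $O(D/S_N)$, and it converges strongly under (19). When $\inf r_k>0$ and (29) holds, the divergence of $\sum\tau_k$ is exactly what any method needs in Hilbert spaces, and the rate has optimal order.

The lower bounds concern deterministic methods and monotone operators that need not be subdifferentials. Their dimension is infinite or grows with $N$. We do not claim necessity in a fixed finite dimension or for the convex program (1). Outside (29), Theorem 5.2(a) settles convergence for $\inf r_k>0$, but we do not determine the optimal rate.

## References

[1] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

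[2] B.S. He, L.-Z. Liao and M.J. Qian, Alternating projection based prediction-correction methods for structured variational inequalities, Journal of Computational Mathematics, 24 (2006), 693–710.

[3] Z. Peng and D. Wu, An inexact proximal alternating directions method for structured variational inequalities, Proceedings of IMECS 2010, Vol. III, Hong Kong, 2010.

[4] B.S. He, H. Yang and S.L. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, Journal of Optimization Theory and Applications, 106 (2000), 337–356.

[5] D.A. Lorenz and Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence, arXiv:1801.03765.

[6] F. Atenas, H.H. Bauschke, M.N. Dao and M.K. Tam, Relocated fixed-point iterations with applications to variable stepsize resolvent splitting, arXiv:2507.07428.

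[7] J. Eckstein and B.F. Svaiter, General projective splitting methods for sums of maximal monotone operators, SIAM Journal on Control and Optimization, 48 (2009), 787–811.

[8] R.T. Marcavillaca and F. Roldán, Inexact warped resolvent iterations, arXiv:2606.15426.

[9] M.M. Alves and M. Geremia, A relative-error inexact ADMM splitting algorithm for convex optimization with inertial effects, arXiv:2409.10311.

[10] M.L.N. Gonçalves, J.G. Melo and R.D.C. Monteiro, Improved pointwise iteration-complexity of a regularized ADMM and of a regularized non-Euclidean HPE framework, arXiv:1601.01140.

[11] D. Sun, Y. Yuan, G. Zhang and X. Zhao, Accelerating preconditioned ADMM via degenerate proximal point mappings, SIAM Journal on Optimization, 35 (2025).

[12] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, Journal of Mathematical Analysis and Applications, 72 (1979), 383–390.

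[13] B. Halpern, Fixed points of nonexpanding maps, Bulletin of the American Mathematical Society, 73 (1967), 957–961.

[14] T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.

[15] S. Lee and D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, NeurIPS, 2021.

[16] R. Jiang and T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212.

[17] R.I. Boţ and E. Chenchene, Extra-gradient method with flexible anchoring: strong convergence and fast residual decay, arXiv:2410.14369.

[18] J. Park and E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[19] A. Massoudi, M.R. Opmeer and T. Reis, Analysis of an iteration method for the algebraic Riccati equation, SIAM Journal on Matrix Analysis and Applications, 37 (2016), 624–648.

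[20] H. Brézis and P.-L. Lions, Produits infinis de résolvantes, Israel Journal of Mathematics, 29 (1978), 329–345.
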